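\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator*{\E}{E}
\DeclareMathOperator{\reg}{R}

\begin{document}

\title{A Short Proof of the QuickSort Reduction of Ranking to Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short proof of the guarantees that Ailon and Mohri
obtained for QuickSort run with a possibly non-transitive preference
function. In the bipartite case, the expected loss of the ranking
equals the loss of the preference function, and the ranking regret is
at most the classification regret. For general weighted losses, the
expected loss grows by a factor of at most $2$. Both loss bounds come
from one lemma, proved by an induction with no case analysis: if every
directed triangle has nonpositive weight, then so does, in
expectation, the set of arcs that QuickSort reverses. The regret bound
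needs no further analysis of the algorithm. As a result, it holds
without the independence assumption of the original theorem and for
any normalization of the loss, including that of the AUC.
\end{abstract}

\section{Introduction}

Search engines and recommendation systems must present their results
in some order, and they often learn that order from pairwise judgments.
In the \emph{score-based setting}, the learner assigns a real number to
each item, and ranking amounts to sorting these numbers \cite{FISS03}.
In the \emph{preference-based setting}, considered here, a binary
classifier $h$ is trained to predict which of two items should come
first. Its predictions may contain cycles, so a second stage has to
turn them into a ranking of the $n$ items at hand. The question is how
much accuracy that stage loses.

Cohen, Schapire, and Singer \cite{CSS99} introduced this setting and
analyzed a greedy second stage. Balcan et al.\ \cite{BBBCLS08} proved
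that for bipartite ranking, ordering the items by their number of wins
at most doubles the regret of the classifier. This method evaluates $h$
on all pairs. Ailon and Mohri \cite{AM07,AM10} showed that randomized
QuickSort removes the factor of $2$ and needs only $O(n\log n)$
evaluations in expectation.\footnote{All references to their statements
and proofs are to the arXiv version \cite{AM07}.} Their proof of the
loss bounds, built on that of Ailon, Charikar, and Newman \cite{ACN08},
expands each loss over pairs and triples, weighted by probabilities of
events in the recursion. Their proof of the regret bound expands the
losses again and verifies an inequality at the vertices of a polytope
in $\mathbb{R}^6$. Recently, Janfaza and Qaempanah \cite{JQ26} reproved
the bipartite loss identity by computing the expected position of each
item.

We prove the two ranking theorems of \cite{AM07} by making two
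simplifications. First, we keep track only of the pairs on which the
output contradicts $h$, and only of the sign of their expected weight.
One short induction then gives both loss bounds. Second, we observe
that the regret bound follows from the loss identity, because every
ranking is itself a preference function. This removes the longest part
of the original proof, together with its independence assumption. The
induction uses a count of directed triangles that comes from
\cite{ACN08} and from van Zuylen and Williamson \cite{vZW09}. No result
of these papers is assumed.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:alg}
states and proves the guarantees; the entire argument is in
Sections~\ref{sec:analysis}--\ref{sec:regret}, and is followed by a
bound on the running time. Section~\ref{sec:discussion} compares the
proof with earlier ones.

\section{Preliminaries}
\label{sec:prelim}

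We use the model of \cite{AM07}. The items belong to a universe $U$,
and $V\subseteq U$ is a set of $n\geq 2$ items to be ranked.

\subsection{General Definitions and Notation}

A \emph{preference function} assigns to each ordered pair of distinct
items a value $h(u,v)\in[0,1]$, with $h(u,v)+h(v,u)=1$. The value $1$
means that $u$ should precede $v$. A \emph{ranking} of $V$ is a
bijection $\sigma\colon V\to\{1,\dots,n\}$. We write $\sigma(u,v)=1$ if
$\sigma(u)<\sigma(v)$, and $\sigma(u,v)=0$ otherwise. In this way every
ranking, and likewise every linear order on $U$, is a
$\{0,1\}$-valued preference function.

\subsection{Loss Functions}

The ground truth is a ranking $\sigma^*$ of $V$ together with a
nonnegative weight function $\omega$ on pairs of positions. The weight
function is \emph{admissible} if
\begin{itemize}
\item[](P1) $\omega(i,j)=\omega(j,i)$;
\item[](P2) $\omega(i,j)\leq\omega(i,k)$ whenever $i<j<k$ or $i>j>k$;
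\item[](P3) $\omega(i,k)\leq\omega(i,j)+\omega(j,k)$.
\end{itemize}
The loss of a preference function $g$, and in particular of a ranking,
is
\begin{equation}\label{eq:general}
L_\omega(g,\sigma^*)=\binom n2^{-1}\sum_{u\neq v}
g(u,v)\,\sigma^*(v,u)\,\omega(\sigma^*(u),\sigma^*(v)),
\end{equation}
where the sum is over ordered pairs in $V$.

\subsection{The Special Bipartite Case}

Here the ground truth is a partition $\tau^*\colon V\to\{0,1\}$, in
which the items labeled $0$ are preferred. Let $\tau^*(u,v)=1$ if
$\tau^*(u)<\tau^*(v)$, and $\tau^*(u,v)=0$ otherwise. The loss is
\begin{equation}\label{eq:bipartite}
L(g,\tau^*)=\frac1\nu\sum_{u\neq v}g(u,v)\,\tau^*(v,u).
\end{equation}
We allow any normalization $\nu=\nu(V,\tau^*)>0$. The choice in
\cite{AM07} is $\nu=\binom n2$. The choice in \cite{BBBCLS08} is the
number of pairs with different labels, which makes the loss equal to
$1-\mathrm{AUC}$. (If there is no such pair, take $\nu=1$.)

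\subsection{Regret Functions}

Let $(V,\tau^*)$ be drawn from a distribution $D$. Let $h$ be a
preference function on $U$, and let $A$ be an algorithm that uses
random bits $s$ to return a ranking $A_s(V)$. Their regrets are
\begin{align}
\reg_{rank}(A,D)&=\E_{D,s}[L(A_s(V),\tau^*)]
 -\inf_{\tilde\sigma}\E_D[L(\tilde\sigma,\tau^*)],\label{eq:rrank}\\
\reg_{class}(h,D)&=\E_{D}[L(h,\tau^*)]
 -\inf_{\tilde h}\E_D[L(\tilde h,\tau^*)],\label{eq:rclass}
\end{align}
where $\tilde\sigma$ ranges over the linear orders on $U$, and
$\tilde h$ over the preference functions on $U$. We assume that the
expected losses are finite. This is automatic for the two
normalizations above, since the loss is then at most $1$.

The regret bound of \cite{AM07} assumes \emph{pairwise independence of
irrelevant alternatives} (IIA): given that $u,v\in V$, the value
$\tau^*(u,v)$ is independent of $V\setminus\{u,v\}$. We will not need
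this assumption.

\section{Algorithm for Ranking Using a Preference Function}
\label{sec:alg}

As in \cite{AM07}, we take $h$ to be $\{0,1\}$-valued;
Section~\ref{sec:variants} covers fractional values. We write $u\to v$
when $h(u,v)=1$.

\subsection{Description}

On a nonempty set $V$, QuickSort \cite{Hoare61} draws a \emph{pivot}
$p\in V$ uniformly and forms the sets
\[
V_p^-=\{v\in V: v\to p\},\qquad V_p^+=\{v\in V: p\to v\}.
\]
It lists $V_p^-$, ranked recursively, then $p$, then $V_p^+$, ranked
recursively. On the empty set it returns the empty list. We denote the
output by $Q_s^h(V)$, where $s$ stands for the random bits.

\subsection{Ranking Quality Guarantees}

The following are Theorems 1 and 2 of \cite{AM07}. The second is stated
here without pairwise IIA and for arbitrary $\nu$.

\begin{theorem}[Loss bound, general case]\label{th:general}
For all $V$, $h$, $\sigma^*$ and admissible $\omega$,
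\[
\E_s[L_\omega(Q_s^h(V),\sigma^*)]\leq 2L_\omega(h,\sigma^*).
\]
\end{theorem}

\begin{theorem}[Loss and regret, bipartite case]\label{th:bipartite}
For all $V$, $h$ and $\tau^*$,
\begin{equation}\label{eq:identity}
\E_s[L(Q_s^h(V),\tau^*)]=L(h,\tau^*).
\end{equation}
For every distribution $D$ on $(V,\tau^*)$,
\begin{equation}\label{eq:regret}
\reg_{rank}(Q^h,D)\leq\reg_{class}(h,D).
\end{equation}
\end{theorem}

\subsection{Analyzing QuickSort}
\label{sec:analysis}

Let $T=\{(u,v):u\to v\}$ be the set of arcs of the tournament that $h$
defines on $V$. A \emph{triangle} is the set of three arcs of a cycle
$u\to v\to w\to u$. Let $F\subseteq T$ be the random set of arcs that
QuickSort \emph{reverses}, that is, the arcs $(u,v)$ for which $v$
precedes $u$ in the output. For a real function $f$ on ordered pairs
and a set $B$ of such pairs, put $f(B)=\sum_{(u,v)\in B}f(u,v)$.

\begin{lemma}\label{lem:main}
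If $f(C)\leq0$ for every triangle $C\subseteq T$, then
$\E_s[f(F)]\leq0$.
\end{lemma}

\begin{proof}
We use induction on $|V|$, the empty set being trivial. Let $F_p$ be
the set of arcs from $V_p^+$ to $V_p^-$. If the first pivot is $p$,
then $F$ is the disjoint union of $F_p$ and the sets reversed by the
two recursive calls. By induction, the last two have expected weight at
most $0$. Now $(u,v)\in F_p$ exactly when $p\to u\to v\to p$, so an arc
lies in as many sets $F_p$ as triangles. Hence
\[
\E_s[f(F)]\leq\frac1{|V|}\sum_{p\in V}f(F_p)
=\frac1{|V|}\sum_{\text{triangles }C}f(C)\leq0.
\]
\qed
\end{proof}

\subsection{Loss Bounds}
\label{sec:loss}

Both (\ref{eq:general}) and (\ref{eq:bipartite}) have the form
$\sum_{u\neq v}g(u,v)c(u,v)$, where $c(u,v)\geq0$ is the cost of
placing $u$ before $v$. Let $\bar c(u,v)=c(v,u)$. The loss of $h$ is
$c(T)$. The output differs from $h$ exactly on $F$, so its loss is
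\begin{equation}\label{eq:output}
c(T)+\bar c(F)-c(F).
\end{equation}

\subsubsection{Bipartite case.}
A cycle passes from label $0$ to label $1$ as often as it passes from
$1$ to $0$. Thus $\bar c(C)=c(C)$ for every triangle $C$.
Lemma~\ref{lem:main}, applied to $\bar c-c$ and to $c-\bar c$, gives
$\E_s[\bar c(F)-c(F)]=0$. By (\ref{eq:output}), this proves
(\ref{eq:identity}). \qed

\subsubsection{General case.}
Take three items with positions $i<j<k$ in $\sigma^*$. Up to the factor
$\binom n2^{-1}$, the two directed cycles through them cost
$\omega(i,k)$ and $\omega(i,j)+\omega(j,k)$. By (P1)--(P3),
\[
\omega(i,k)\leq\omega(i,j)+\omega(j,k)\leq2\,\omega(i,k).
\]
Thus $\bar c(C)\leq2c(C)$ for every triangle $C$.
Lemma~\ref{lem:main}, applied to $\bar c-2c$, gives
\[
\E_s[\bar c(F)-c(F)]\leq\E_s[c(F)]\leq c(T).
\]
By (\ref{eq:output}), this proves Theorem~\ref{th:general}. \qed

\subsection{Regret Bound for the Bipartite Case}
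\label{sec:regret}

Averaging (\ref{eq:identity}) over $D$ shows that, for $A=Q^h$, the
first terms of (\ref{eq:rrank}) and (\ref{eq:rclass}) are equal. Every
linear order is a preference function, so the infimum in
(\ref{eq:rrank}) is at least the infimum in (\ref{eq:rclass}). This
proves (\ref{eq:regret}) and completes the proof of
Theorem~\ref{th:bipartite}. \qed

\subsection{Time Complexity}

For completeness we also prove the efficiency bounds of \cite{AM07},
which were not used above. The argument is the classical one for
QuickSort and selection, once a random pivot is known to give a
balanced split in any tournament. Maystre and Grossglauser \cite{MG17}
also argue through balanced splits, using score sequences.

\begin{theorem}
QuickSort evaluates $h$ an expected $O(n\log n)$ times. The first
$k\leq n$ items of its output can be computed with an expected
$O(k\log k+n)$ evaluations.
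\end{theorem}

\begin{proof}
Let $W=\{p:|V_p^-|\geq|V_p^+|\}$. The sum
$\sum_p\max(|V_p^-|,|V_p^+|)$ counts an arc twice if it goes from
$V\setminus W$ to $W$, and at most once otherwise. It is therefore at
most $\binom n2+n^2/4\leq3n^2/4$. So the larger part contains, in
expectation, at most $3/4$ of the items, and the same is true in every
recursive call.

Follow the chain of calls that contain a fixed item, or the chain of
calls whose interval of output positions contains a fixed position. In
both cases the next call in the chain is determined by the pivots
already drawn. If $n_t$ is the size of the call at depth $t$, with
$n_t=0$ once the chain has ended, then $\E[n_t]\leq(3/4)^tn$.

An item is compared with the pivot at most once in each call of its
chain, unless it is the pivot itself. The expected length of the chain
is $\sum_t\Pr[n_t\geq1]\leq\sum_t\min\{1,(3/4)^tn\}=O(\log n)$.
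Charging each comparison to its non-pivot item gives the first bound.

For the second, skip every call whose positions all exceed $k$. The
calls in the chain of position $k$ make at most $\sum_t\E[n_t]\leq4n$
expected comparisons. Given the pivots of this chain, the remaining
work consists of ordinary runs of QuickSort on disjoint sets of total
size less than $k$. By the first bound, these cost $O(k\log k)$. \qed
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{History of the Argument}

Ailon, Charikar, and Newman \cite{ACN08} identified directed triangles
as the cause of all reversals. Their analysis expresses the probability
that an arc is reversed as a sum of nonnegative terms, one for each
triangle containing it. Lemma~\ref{lem:main} is the linear programming
dual of the existence of such an expression, and its proof does not
need to construct one. Summing over the first pivot, so that each
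triangle is counted once from each vertex, is the device that van
Zuylen and Williamson \cite{vZW09} use to find a good deterministic
pivot. What we add is the formulation with signed weights, which yields
both loss bounds, and the deduction in Section~\ref{sec:regret}. That
deduction is elementary and may have been noticed before, although we
know of no reference for it.

\subsection{Comparison with Earlier Proofs}

The decomposition in \cite{AM07} accounts for every pair, whether or
not it is reversed. It therefore needs two families of probabilities
defined over the whole execution, three auxiliary operators, two
expansion identities, and separate calculations for cyclic and
transitive triples. Once attention is restricted to $F$, the pairs
containing the pivot and the transitive triples drop out. The only
probability left is that of choosing a given first pivot.

The shortest earlier proof of (\ref{eq:identity}) that we know is that
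of Janfaza and Qaempanah \cite[Lemmas 4 and 8]{JQ26}, which is also an
induction on the first pivot. It fixes an item and computes its
expected position in three cases, according to whether the pivot is the
item, a predecessor, or a successor. It then cancels the deviations and
converts a sum of positions into a count of misordered pairs.
Lemma~\ref{lem:main} needs neither the cases nor the conversion. It
also gives Theorem~\ref{th:general}, which those two lemmas do not
address.

\subsection{Normalization and Other Variants}
\label{sec:variants}

The regret proof in \cite{AM07} uses pairwise IIA to exchange the
minimum over $\tilde h$ with the expectation over $V$. As explained in
Section~4.4 of that paper, this exchange is also what prevents the
proof from covering the AUC normalization. Section~\ref{sec:regret}
makes no such exchange, which is why both restrictions disappear.

As an intermediate step, \cite{AM07} proves (\ref{eq:regret}) for
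regrets in which $\tilde\sigma$ and $\tilde h$ may be chosen separately
for each $V$. This version follows by applying (\ref{eq:regret}) to $D$
conditioned on $V$ and then averaging.

Finally, if $h$ has values in $[0,1]$, let QuickSort place $v$ before
the pivot $p$ with probability $h(v,p)$, independently for each
comparison. No pair is compared twice, so all these coins can be tossed
in advance. They define a random $\{0,1\}$-valued preference function
with mean $h$. The losses are linear in $h$, so averaging extends both
loss bounds, and Section~\ref{sec:regret} then applies unchanged.

\section{Conclusion}

The quality guarantees of the QuickSort reduction depend on the
algorithm only through Lemma~\ref{lem:main}. Reversing a triangle
preserves its bipartite cost and at most doubles its weighted cost,
which explains the constants $1$ and $2$. The regret bound then follows
from the definitions, for every distribution.

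\end{document}
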